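# Near-Optimal Scaling from Local Information for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In center-free resource allocation, neighboring nodes trade a resource in proportion to the difference of their marginal costs. Xiao and Boyd gave a matrix inequality under which the edge weights guarantee descent, and a centralized semidefinite program for the weights with the best guaranteed rate. Their local alternative, the Metropolis rule, can be slower by a factor proportional to the number of nodes $n$. We show that this trade-off nearly disappears when the weights may depend on the marginal costs. We assume a connected undirected graph, synchronous rounds, and smooth strongly convex costs. Each node knows an upper bound on its own curvature and a bound $\Delta$ on the degrees.

Let $1-\sigma$ be the best guaranteed rate over descent weights of the usual sign. A memoryless local rule, using $O(\log\Delta)$ rounds per step, has rate $1-\sigma/72$ or better. An accelerated local method with feasible iterates halves the error in $O(\sigma^{-1/2}\log\Delta)$ rounds. On every instance, it also matches any $T$-step schedule of such weights chosen in hindsight, up to any fixed fraction of the initial error, in $O(T\log\Delta)$ rounds. For deterministic anonymous methods, this last factor cannot be reduced to $o(\log\Delta/\log\log\Delta)$. Against descent weights of arbitrary sign, the two methods lose further factors of $O(\log^2 n)$ and $O(\log n)$, respectively.

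**Key words:** distributed optimization, resource allocation, state-dependent weights, acceleration, locality.

## 1 Introduction

Suppose that $n\ge2$ agents share a fixed amount of a resource and communicate over a connected undirected graph. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$, and cost $f_i:\mathbf R\to\mathbf R$. Starting from a feasible point $x(0)$, the agents wish to solve

$$
\text{minimize}\quad f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad \mathbf 1^Tx=c. \tag{1}
$$

Each $f_i$ is twice continuously differentiable, with $0<l_i\le f_i''\le u_i$. Put $L=\mathbf{diag}(l_i)$ and $U=\mathbf{diag}(u_i)$. The solution $x^\star$ satisfies $\nabla f(x^\star)=p^\star\mathbf 1$ for some $p^\star$. We write $f^\star=f(x^\star)$, call $f(x)-f^\star$ the *error*, and set $F_0=f(x(0))-f^\star$.

In one *round*, every node broadcasts a constant number of reals to its neighbors. Local computation is exact. Node $i$ can evaluate $f_i'$, and it knows $u_i$ and a common bound $\Delta\ge2$ on the degrees. It knows neither $L$ nor the graph.

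### 1.1 Optimal weights and local weights

The center-free algorithm is the iteration

$$
x(t+1)=x(t)-W\nabla f(x(t)). \tag{2}
$$

We call $W$ *admissible* if $W_{ij}=0$ for distinct nonadjacent $i,j$, and

$$
\mathbf 1^TW=0,\qquad W\mathbf 1=0,\qquad W+W^T-W^TUW\succeq0 .
$$

Symmetry is not required. Xiao and Boyd [XB06] proved that each step with an admissible $W$ multiplies the error by at most $1-\sigma(W)$, where $\sigma(W)$ is the second smallest eigenvalue of $L^{1/2}(W+W^T-W^TUW)L^{1/2}$. They computed the maximum $\sigma^\star$ of $\sigma(W)$ by a semidefinite program (SDP). We call $W$ *sign-restricted* if $W_{ij}\le0$ for $i\ne j$, and let $\sigma^+$ be the maximum over admissible sign-restricted matrices.

The SDP involves the entire network and, as [XB06] points out, is often harder than (1) itself. The Metropolis weights $-W_{ij}=\min\{1/(d_iu_i),1/(d_ju_j)\}$ are local, but they can be far from optimal. For example, take $L=U=I$ and join two cliques of size $n/2$ by a perfect matching. The Metropolis weights give $\sigma(W)\le 8/n$. Taking $-W_{ij}=1/2$ on the matching and $1/n$ elsewhere gives $\sigma(W)=3/4$.

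This leaves a basic question: *can the speed of the optimal weights be obtained on every network from local information alone?*

We show that it can, up to logarithmic factors. The nodes never find the optimal matrix. They find weights suited to the imbalance actually present, which turns out to be a local problem. The table gives the number of rounds that suffices to halve the error.

| Method | Information used | Rounds |
|---|---|---|
| Best sign-restricted weights | whole graph, $L$, $U$ | $O(1/\sigma^+)$ |
| Best weights of any sign | whole graph, $L$, $U$ | $O(1/\sigma^\star)$ |
| Theorem 1 | local | $O(\log\Delta)\cdot\min\{1/\sigma^+,\ \log^2n/\sigma^\star\}$ |
| Theorem 2 | local | $O(\log\Delta)\cdot\min\{1/\sqrt{\sigma^+},\ \log n/\sqrt{\sigma^\star}\}$ |

The accelerated method also competes, instance by instance, with a planner who knows all the costs and picks a new admissible matrix at every step (Theorem 3).

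### 1.2 Previous work

Iteration (2) is due to Ho, Servi and Suri [HSS80]. When $f_i(x_i)=x_i^2/2$, it computes an average, and the choice of $W$ includes the fastest mixing Markov chain problem [BDX04]. Optimal averaging weights can be approached by distributed subgradient or ADMM iterations [BGPS06, RK20]. These methods still solve the global design problem. In [RK20], for instance, every node stores an $n\times n$ matrix and optimality is reached in the limit.

Momentum methods gain a square root in the spectral gap of a *given* matrix [GSJ13, SBB+17]. With Metropolis weights, this gives averaging in time linear in $n$ [Ols17]. State-dependent weights appear in [NOOT09, DO17, VVMT22, DW26]. In particular, [DO17] solves resource allocation in time quadratic in $n$. We know of no earlier local rule, accelerated or not, proved to be within polylogarithmic factors of the optimal weights on every graph.

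Several ingredients are borrowed. For $L=U$, our constant $\gamma$ is, within a factor of two, the one-dimensional version of Roch's dual program [Roc05] studied in [OZ22, KLT22]. The sign-restricted bound on $\sigma(W)$ in Lemma 1 is the corresponding weak duality. Repeated doubling is a standard way to compute fractional matchings (see, *e.g.*, [Fis17]). Non-Euclidean acceleration goes back to [Nes05], and we use the averaging form of [Cut19, JRGS20]. Applied directly, these accelerated methods would solve a network-wide subproblem at each iteration. Our main technical contribution is to replace that subproblem by one scalar update per node. The lower bound uses the cluster trees of Kuhn, Moscibroda and Wattenhofer [KMW16, CL21].

### 1.3 Outline

Section 2 introduces a constant that bounds the performance of all admissible matrices. Section 3 gives the memoryless rule, and §4 the accelerated method. Section 5 contains the comparison with hindsight and the lower bounds. Section 6 treats changing networks and vector variables, and §7 concludes.

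## 2 A benchmark for all weight matrices

Write $\|h\|_M=(h^TMh)^{1/2}$. For a vector $h$ indexed by the nodes, write $h_{ij}=h_i-h_j$. Sums over $\{i,j\}$ count each edge once.

A *cover* of $h$ is a vector $r\ge0$ with $|h_{ij}|\le r_i+r_j$ on every edge. Define

$$
\nu(h)=\min\{\|r\|_{U^{-1}}\mid r\text{ covers }h\},\qquad
\gamma=\min_{h\notin\mathbf R\mathbf 1}\frac{\nu(h)^2}{\min_p\|h-p\mathbf 1\|_{L^{-1}}^2}.
$$

Since the graph is connected, $\nu$ is a norm on $\mathbf R^n$ modulo constants. Its dual, defined for $\mathbf 1^Ty=0$, is $\nu^*(y)=\max\{h^Ty\mid\nu(h)\le1\}$.

The cover $r_i=|h_i-p|$ shows that $\nu(h)\le\|h-p\mathbf 1\|_{U^{-1}}$. Hence $0<\gamma\le1$, and by duality

$$
\|y\|_U\le\nu^*(y)\le\gamma^{-1/2}\|y\|_L. \tag{3}
$$

Convexity and $f_i''\le u_i$ give the standard inequality

$$
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac12\|\nabla f(y)-\nabla f(x)\|_{U^{-1}}^2. \tag{4}
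$$

Let $x$ be feasible and $g=\nabla f(x)$. Strong convexity gives $\|x-x^\star\|_L^2\le2(f(x)-f^\star)\le\min_p\|g-p\mathbf 1\|_{L^{-1}}^2$. Together with (3), and with (4) expanded at $x^\star$, this yields

$$
\begin{gathered}
2\gamma(f(x)-f^\star)\le\nu(g)^2\le\|g-p^\star\mathbf 1\|_{U^{-1}}^2\le2(f(x)-f^\star),\\
\nu^*(x-x^\star)^2\le 2(f(x)-f^\star)/\gamma .
\end{gathered} \tag{5}
$$

Throughout, $\Lambda=1$ when the matrices under comparison are sign-restricted, and $\Lambda=4\log_2n$ otherwise.

**Lemma 1** *If $W$ is admissible, then for all $h$ and all feasible $x$,*

$$
h^TWh\le4\Lambda^2\nu(h)^2,\qquad
\sigma(W)\le8\Lambda^2\gamma,\qquad
\nu^*(W\nabla f(x))\le4\Lambda\sqrt{f(x)-f^\star}.
$$

*In particular, $\gamma\ge\max\{\sigma^+/8,\ \sigma^\star/(128\log_2^2n)\}$.*

**Proof.** Let $S=(W+W^T)/2$. The matrix inequality for $W$ says that $I-U^{1/2}WU^{1/2}$ has spectral norm at most one. The same then holds for its transpose, so

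$$
0\preceq S\preceq2U^{-1},\qquad WUW^T\preceq2S.
$$

Let $r$ cover $h$. In the sign-restricted case,

$$
h^TWh=\sum_{\{i,j\}}(-S_{ij})h_{ij}^2\le2\sum_iS_{ii}r_i^2\le4\|r\|_{U^{-1}}^2.
$$

In the general case, let $q_i$ be the columns of $S^{1/2}$. They satisfy $\sum_iq_i=0$ and $\|\sum_iy_iq_i\|^2\le2\|y\|_{U^{-1}}^2$ for all $y$. Put $\ell_i=h_i-r_i$, and let $P_\theta$ be the orthogonal projection onto the span of $\{q_j\mid\ell_j>\theta\}$. If $\ell_i+2r_i<\theta<\ell_j$, then $i$ and $j$ are distinct and nonadjacent, so $q_i^Tq_j=0$. Applying $P_\theta$ to $\sum_iq_i=0$ therefore gives

$$
\sum_{j:\ \ell_j>\theta}q_j=-\sum_{i:\ \ell_i\le\theta\le\ell_i+2r_i}P_\theta q_i .
$$

Integrating over $\theta\ge\min_i\ell_i$, we obtain

$$
\sum_j\ell_jq_j=-\int_0^1\sum_i2r_iP_{\ell_i+2r_is}\,q_i\;ds .
$$

We bound the integrand by the Rademacher–Menshov argument. The ranges of the $P_\theta$ are nested, so each is spanned by an initial segment of one orthonormal basis. By binary expansion, an initial segment is a disjoint union of dyadic blocks, at most one of each length. There are at most $1+\log_2n$ lengths.

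Fix one length. For each block $B$ of that length, let $P_B$ be its projection and $J_B$ the set of $i$ whose segment uses $B$. The sets $J_B$ are disjoint and the blocks are orthogonal, so

$$
\Big\|\sum_BP_B\sum_{i\in J_B}2r_iq_i\Big\|^2\le\sum_B\Big\|\sum_{i\in J_B}2r_iq_i\Big\|^2\le8\|r\|_{U^{-1}}^2 .
$$

Summing over the lengths and adding $\sum_ir_iq_i$ gives

$$
(h^TWh)^{1/2}=\Big\|\sum_ih_iq_i\Big\|\le\sqrt2\,(3+2\log_2n)\|r\|_{U^{-1}}\le2\Lambda\|r\|_{U^{-1}}.
$$

This proves the first inequality. The second follows from $\sigma(W)\min_p\|h-p\mathbf 1\|_{L^{-1}}^2\le2h^TWh$. For the third, let $g=\nabla f(x)$ and use (5):

$$
h^TWg\le\|W^Th\|_U\,\|g-p^\star\mathbf 1\|_{U^{-1}}\le\sqrt{2h^TWh}\,\sqrt{2(f(x)-f^\star)}\le4\Lambda\nu(h)\sqrt{f(x)-f^\star}.\qquad\square
$$

## 3 A simple local weight selection

Given a feasible $x$, let $g=\nabla f(x)$. For symmetric edge weights $w_{ij}>0$, define the *congestion* of node $i$ as

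$$
r_i=u_i\sum_{j\in\mathcal N_i}w_{ij}|g_{ij}|.
$$

The *doubling rule* has three steps.

1. Start from the Metropolis weights $w_{ij}=\min\{1/(d_iu_i),1/(d_ju_j)\}$.
2. Repeat $\lceil\log_2\Delta\rceil$ times: broadcast the current $r_i$, and double $w_{ij}$ on every edge with $|g_{ij}|>r_i+r_j$.
3. Set $x_i^+=x_i-\frac13\sum_{j\in\mathcal N_i}w_{ij}g_{ij}$.

This is one step of (2) with a state-dependent matrix. It takes one derivative evaluation per node and $O(\log\Delta)$ rounds.

**Theorem 1** *The final congestion $r$ covers $g$, and $\|r\|_{U^{-1}}\le3\nu(g)$. The point $x^+$ is feasible, and for every admissible $W$,*

$$
f(x)-f(x^+)\ \ge\ \frac{\nu(g)^2}{18}\ \ge\ \frac{f(x)-f(x-Wg)}{72\Lambda^2}.
$$

*Each step multiplies the error by at most $1-\gamma/9\le1-\sigma^+/72$.*

**Proof.** Congestions never decrease. So an edge that is uncovered at the end was doubled in every round, and has $w_{ij}\ge\min\{1/u_i,1/u_j\}$. But then one of its endpoints has congestion at least $|g_{ij}|$, a contradiction. Thus $r$ covers $g$.

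Let $E=\sum_{\{i,j\}}w_{ij}g_{ij}^2$. We claim that $\|r\|_{U^{-1}}^2\le3E$ at all times. Initially $u_i\sum_jw_{ij}\le1$, so the Cauchy–Schwarz inequality gives $\|r\|_{U^{-1}}^2\le2E$. If a round changes $(r,E)$ to $(r',E')$, then $r'\le2r$, and

$$
\|r'\|_{U^{-1}}^2-\|r\|_{U^{-1}}^2\le3\sum_i\frac{r_i(r_i'-r_i)}{u_i}
=3\sum_{\{i,j\}\text{ doubled}}w_{ij}|g_{ij}|(r_i+r_j)\le3(E'-E).
$$

This proves the claim. For any cover $\tilde r$ of $g$, we have $E\le\sum_ir_i\tilde r_i/u_i$. Hence $E\le\|r\|_{U^{-1}}\nu(g)$, and so $\|r\|_{U^{-1}}\le3\nu(g)$.

Symmetry of the weights makes $x^+$ feasible. Since $|x_i^+-x_i|\le r_i/(3u_i)$, Taylor's theorem gives

$$
f(x)-f(x^+)\ge\frac E3-\frac{\|r\|_{U^{-1}}^2}{18}\ge\frac{\|r\|_{U^{-1}}^2}{18}\ge\frac{\nu(g)^2}{18}.
$$

By convexity, $f(x)-f(x-Wg)\le g^TWg$. The remaining assertions now follow from Lemma 1 and (5). $\square$

## 4 Acceleration with locally chosen weights

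### 4.1 The method

Let $k$ be the smallest odd integer with $2^k\ge8\Delta$, and set

$$
\epsilon=\frac1{36(k+1)},\qquad A_t=(2+\epsilon t)^2,\qquad\alpha_0=4,\qquad\alpha_t=A_t-A_{t-1}\quad(t\ge1).
$$

Thus $1/\epsilon=O(\log\Delta)$, and for $t\ge1$,

$$
\alpha_t\le2\epsilon\sqrt{A_t}\le2.02\,\epsilon\sqrt{A_{t-1}}. \tag{6}
$$

Each node keeps a *price* $z_i$, which accumulates its marginal costs, and a nondecreasing *toll* $\mu_i$. An edge with price difference $y$ and total toll $m$ carries the flow

$$
v_{ij}(y,m)=b_{ij}\,(y/m)^{k-1}\,y,\qquad b_{ij}=\min\{1/u_i,1/u_j\},
$$

where $0/0=0$. The weight $b_{ij}(y/m)^{k-1}$ is very small until the price difference approaches the toll.

Write $g(t)=\nabla f(x(t))$ and $m_{ij}(t)=\mu_i(t)+\mu_j(t)$. Run steps 1 and 2 of the doubling rule once at $x(0)$, and set $\mu(0)=8r$ and $z(0)=4g(0)$. For $t=1,2,\ldots$, node $i$ computes

$$
\begin{aligned}
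p_i(t)&=z_i(t-1)+\alpha_tg_i(t-1),\\
\mu_i(t)&=\min\Big\{\mu\ge\mu_i(t-1)\ \Big|\ u_i\sum_{j\in\mathcal N_i}\big|v_{ij}\big(p_{ij}(t),\,\mu+\mu_j(t-1)\big)\big|\le\mu\Big\},\\
\xi_i(t)&=x_i(0)-\sum_{j\in\mathcal N_i}v_{ij}\big(p_{ij}(t),\,m_{ij}(t)\big),\\
x_i(t)&=x_i(t-1)+(\alpha_t/A_t)\big(\xi_i(t)-x_i(t-1)\big),\\
z_i(t)&=z_i(t-1)+\alpha_tg_i(t).
\end{aligned} \tag{7}
$$

An iteration takes two rounds, one for $p_i(t)$ and one for $\mu_i(t)$. The toll is found from a monotone scalar equation. The flows are antisymmetric, so every $x(t)$ is feasible.

**Theorem 2** *For every feasible $\hat x$ and every $t\ge0$, method (7) satisfies*

$$
f(x(t))\le f(\hat x)+\frac{17\,\nu^*(\hat x-x(0))^2+36\,\nu(g(0))^2}{(2+\epsilon t)^2}. \tag{8}
$$

*Moreover, $f(x(t))\le f(x(0))$ for $t\ge15/\epsilon$, and the error is at most $F_0/2$ for $t\ge15/(\epsilon\sqrt\gamma)$.*

The weights are high powers of $y/m$, so one toll update per iteration suffices only if price differences move by $O(1/k)$ times the toll. We first show that the method enforces this on every edge.

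### 4.2 Prices move slowly relative to tolls

Abbreviate $v_{ij}(p_{ij}(t),m_{ij}(t))$ to $v_{ij}(t)$.

**Lemma 2** *Method (7) is well defined. On every edge, for $t\ge0$,*

$$
|z_{ij}(t)|\le1.01\,m_{ij}(t),\qquad|p_{ij}(t+1)-z_{ij}(t)|\le9\epsilon\,m_{ij}(t). \tag{9}
$$

*On every edge and at every node, for $t\ge1$,*

$$
|z_{ij}(t)-p_{ij}(t)|\le8\epsilon^2m_{ij}(t),\qquad u_i\sum_{j\in\mathcal N_i}|v_{ij}(t)|\le\mu_i(t). \tag{10}
$$

**Proof.** Theorem 1 gives $|g_{ij}(0)|\le m_{ij}(0)/8$, which implies (9) for $t=0$. Suppose the assertions hold before time $t$.

If $m_{ij}(t-1)=0$, then $p_{ij}(t)=0$ by (9). The sum in the toll update is therefore finite, continuous and nonincreasing in $\mu$, so $\mu_i(t)$ exists. Simultaneous increases of the neighbors' tolls only reduce the flows. This gives the second part of (10). Applying it at an endpoint with $1/u_i=b_{ij}$ shows that $|p_{ij}(t)|\le m_{ij}(t)$.

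We also get $u_i|\xi_i(s)-x_i(0)|\le\mu_i(t)$ for $1\le s\le t$. The point $x(t-1)$ is a convex combination of $x(0),\xi(1),\ldots,\xi(t-1)$, so $u_i|\xi_i(t)-x_i(t-1)|\le2\mu_i(t)$. As $f_i'$ is $u_i$-Lipschitz,

$$
|g_{ij}(t)-g_{ij}(t-1)|\le2(\alpha_t/A_t)\,m_{ij}(t). \tag{11}
$$

Since $z(t)-p(t)=\alpha_t(g(t)-g(t-1))$, inequalities (6) and (11) give the first part of (10). The first part of (9) follows.

For the last assertion we argue as in Landau's inequality, which bounds a derivative in terms of the function and its second derivative. Put $m=m_{ij}(t)$ and $A_{-1}=0$. Let $G(a)=g_{ij}(s)$ for $a\in(A_{s-1},A_s]$, and let $Z(a)=\int_0^aG$. Then $Z$ is piecewise linear with $Z(A_s)=z_{ij}(s)$, so $|Z|\le1.01m$ on $[0,A_t]$. For $a\in(A_{s-1},A_s]$ with $A_t/2\le a\le A_t$, inequality (11) at times $s+1,\ldots,t$ gives

$$
|G(a)-g_{ij}(t)|\le2m\sum_{s'=s+1}^t\frac{\alpha_{s'}}{A_{s'}}\le\frac{4m(A_t-a)}{A_t}.
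$$

We integrate over $[A_t-\sqrt{A_t},A_t]$, which is allowed because $A_t\ge4$. The result is

$$
\sqrt{A_t}\,|g_{ij}(t)|\le2.02m+2m.
$$

By (6), $|p_{ij}(t+1)-z_{ij}(t)|=\alpha_{t+1}|g_{ij}(t)|\le9\epsilon m$. $\square$

### 4.3 Proof of Theorem 2

We need one elementary estimate. If $|s'|\le|s|+9\epsilon$ and $1\le a\le k$, then

$$
|s'|^a\le4|s|^{a+1}+2^{-a}. \tag{12}
$$

This is clear when $|s'|\le1/2$. Otherwise $|s|\ge(1-18\epsilon)|s'|$, and $(1-18\epsilon)^{a+1}\ge1/2$ by Bernoulli's inequality. Hence $|s|^{a+1}\ge|s'|^a/4$.

*The potential.* Let $\psi_{ij}(y,m)=b_{ij}y^{k+1}/((k+1)m^{k-1})$. It is nonnegative and convex in $y$, and

$$
\partial_y\psi_{ij}=v_{ij},\qquad
\partial_y^2\psi_{ij}=k\,b_{ij}(y/m)^{k-1},\qquad
-\partial_m\psi_{ij}\ge\tfrac12b_{ij}\,m\,(y/m)^{k+1}.
$$

By Lemma 2, whenever $m=0$ below, the accompanying price differences vanish and the terms involving them are zero. Define

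$$
\Phi(z,\mu)=\sum_{\{i,j\}}\psi_{ij}(z_{ij},\mu_i+\mu_j)+\frac{\|\mu\|_{U^{-1}}^2}{32}-2^{-k-4}\sum_{\{i,j\}}b_{ij}(\mu_i+\mu_j)^2,
$$

and $\Phi_t=\Phi(z(t),\mu(t))$. We have

$$
\sum_{\{i,j\}}b_{ij}(\mu_i+\mu_j)^2\le2\Delta\|\mu\|_{U^{-1}}^2\le2^{k-2}\|\mu\|_{U^{-1}}^2 .
$$

Using also $|z_{ij}(0)|\le m_{ij}(0)/2$ and Theorem 1, we obtain

$$
\Phi_t\ge\frac{\|\mu(t)\|_{U^{-1}}^2}{64},\qquad
\Phi_0\le\frac{\|\mu(0)\|_{U^{-1}}^2}{16}\le36\,\nu(g(0))^2. \tag{13}
$$

*The toll update.* For $\mu_i(t-1)\le\mu<\mu_i(t)$, the constraint in (7) fails. Write $m_j=\mu+\mu_j(t-1)\ge m_{ij}(t-1)$. By (9) and (12) with $a=k$,

$$
\frac\mu{u_i}<\sum_{j\in\mathcal N_i}b_{ij}m_j\Big|\frac{p_{ij}(t)}{m_j}\Big|^k
\le\sum_{j\in\mathcal N_i}\Big(-8\,\partial_m\psi_{ij}(z_{ij}(t-1),m_j)+2^{-k}b_{ij}m_j\Big).
$$

Integrate in $\mu$. Each summand on the right is nonnegative, so its range of integration can be extended up to $m_j=m_{ij}(t)$. Summing over $i$ counts each edge twice, and gives

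$$
\frac{\|\mu(t)\|_{U^{-1}}^2-\|\mu(t-1)\|_{U^{-1}}^2}2
\le\sum_{\{i,j\}}\Big[-16\,\psi_{ij}(z_{ij}(t-1),m)+2^{-k}b_{ij}m^2\Big]_{m=m_{ij}(t-1)}^{m=m_{ij}(t)}.
$$

After division by 16, this reads

$$
\Phi(z(t-1),\mu(t))\le\Phi_{t-1}. \tag{14}
$$

*The price update.* Put $\omega_{ij}=b_{ij}\big(4|p_{ij}(t)/m_{ij}(t)|^k+2^{1-k}\big)$. By (10) and $m_{ij}(t)\ge\mu_i(t)$, we have $\sum_j\omega_{ij}\le5/u_i$. By (10) and (12) with $a=k-1$, the second derivative of $\psi_{ij}(\cdot,m_{ij}(t))$ is at most $k\omega_{ij}$ between $p_{ij}(t)$ and $z_{ij}(t)$.

Expand this function at $p_{ij}(t)$, using Taylor's upper bound at $z_{ij}(t)$ and the tangent lower bound at $z_{ij}(t-1)$. With $e=g(t)-g(t-1)$, summing over the edges and applying (14) gives

$$
\begin{aligned}
\Phi_t-\Phi_{t-1}&\le\alpha_t\sum_{\{i,j\}}v_{ij}(t)g_{ij}(t)+\frac{k\alpha_t^2}2\sum_{\{i,j\}}\omega_{ij}e_{ij}^2\\
&\le\alpha_tg(t)^T(x(0)-\xi(t))+5k\alpha_t^2\|e\|_{U^{-1}}^2 .
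\end{aligned} \tag{15}
$$

*The allocation update.* We have $A_{t-1}(x(t)-x(t-1))=\alpha_t(\xi(t)-x(t))$. Expand $f$ at $x(t)$, bounding $f(x(t-1))$ below by (4) and $f(\hat x)$ below by convexity. This gives

$$
A_tf(x(t))-A_{t-1}f(x(t-1))-\alpha_tf(\hat x)\le\alpha_tg(t)^T(\xi(t)-\hat x)-\frac{A_{t-1}}2\|e\|_{U^{-1}}^2. \tag{16}
$$

By (6), $5k\alpha_t^2\le A_{t-1}/2$. Add (15) and (16), sum over time, and include $A_0(f(x(0))-f(\hat x))\le\alpha_0g(0)^T(x(0)-\hat x)$. We get

$$
A_t\big(f(x(t))-f(\hat x)\big)\le z(t)^T(x(0)-\hat x)-\Phi_t+\Phi_0 .
$$

Let $R=\nu^*(\hat x-x(0))$, $N=\nu(g(0))$ and $M=\|\mu(t)\|_{U^{-1}}$. By (9), $\nu(z(t))\le1.01M$. So by (13), the right side is at most

$$
1.01MR-M^2/64+36N^2\le17R^2+36N^2 .
$$

This proves (8).

By duality, there is a feasible $\hat x$ with $R=N$ and $g(0)^T(\hat x-x(0))=-N^2$. By (3), it has $f(\hat x)\le f(x(0))-N^2/2$. Hence (8) gives $f(x(t))\le f(x(0))$ once $A_t\ge106$. Finally, taking $\hat x=x^\star$ and using (5) bounds the error by $106F_0/(\gamma A_t)$. The last two assertions follow. $\square$

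### 4.4 Linear convergence

Let $0<\delta\le1/2$. If the nodes share a bound $0<\hat\gamma\le\gamma$, they restart (7) every $\lceil15/(\epsilon\sqrt{\hat\gamma})\rceil$ iterations. The error then reaches $\delta F_0$ in

$$
O\big(\hat\gamma^{-1/2}\log\Delta\,\log(1/\delta)\big)
$$

rounds.

Without such a bound, they can use a universal schedule in the manner of [LSZ93]. Let run number $q$ last $15\cdot2^a/\epsilon$ iterations, where $2^a$ is the largest power of two dividing $q$. No run increases the cost, and each run with $2^a\ge\gamma^{-1/2}$ halves the error. Put $K=\gamma^{-1/2}\lceil\log_2(1/\delta)\rceil$. Then at most $2K$ runs are needed. Each value of $a$ contributes $O(K/\epsilon)$ rounds to them, for a total of $O(K\log(2K)\log\Delta)$.

## 5 Optimality

### 5.1 Weights chosen in hindsight

A *reference trajectory* is a sequence with $\hat x(0)=x(0)$ of one of two kinds.

- **A schedule of weights:** $\hat x(s+1)=\hat x(s)-W(s)\nabla f(\hat x(s))$, with arbitrary admissible matrices $W(s)$.
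- **Nesterov's method:** $\hat x(s+1)=y-W\nabla f(y)$, where $y=\hat x(s)+\beta_s(\hat x(s)-\hat x(s-1))$. Here $\hat x(-1)=x(0)$, $\beta_s\in[0,1]$, and $W\preceq U^{-1}$ is symmetric and admissible.

All the choices may use complete knowledge of the graph, the costs and $x(0)$.

**Theorem 3** *For every reference trajectory, every $T\ge1$ and every $0<\delta\le1$, method (7) satisfies*

$$
f(x(t))\le f(\hat x(T))+\delta F_0\qquad\text{for all }t\ge\frac{19\Lambda T}{\epsilon\sqrt\delta}.
$$

*Moreover, for every connected graph and all $L,U$, there is a quadratic instance on which every reference trajectory needs at least $1/(10\Lambda\sqrt\gamma)$ steps to halve the error.*

**Proof.** We first show that

$$
\nu^*(\hat x(T)-x(0))\le4\Lambda T\sqrt{F_0}. \tag{17}
$$

Along a schedule of weights the cost never increases, so Lemma 1 bounds each step by $4\Lambda\sqrt{F_0}$.

For Nesterov's method, write $\hat x(s)=x(0)+W^{1/2}\zeta(s)$, where $\zeta(s)$ follows the unweighted method for $\varphi(\zeta)=f(x(0)+W^{1/2}\zeta)$. This function is convex with 1-Lipschitz gradient, so $\zeta^+=y-\nabla\varphi(y)$ satisfies

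$$
\varphi(\zeta^+)+\tfrac12\|\zeta^+-\zeta\|^2\le\varphi(\zeta)+\tfrac12\|y-\zeta\|^2
$$

for all $y,\zeta$. Hence $\varphi(\zeta(s))+\frac12\|\zeta(s)-\zeta(s-1)\|^2$ is nonincreasing, and $\|\zeta(s)-\zeta(s-1)\|^2\le2F_0$. Lemma 1 gives $\|W^{1/2}h\|\le2\Lambda\nu(h)$, and (17) follows again.

By (5) and (17), the numerator in (8) for $\hat x=\hat x(T)$ is at most $344\Lambda^2T^2F_0$. This proves the first assertion.

For the second, let $h$ attain $\gamma$, shifted so that $\mathbf 1^TL^{-1}h=0$. Take $f(x)=\frac12\|x\|_L^2$, $c=0$ and $x(0)=L^{-1}h$. Then $h^Tx(0)=\|h\|_{L^{-1}}^2=2F_0$ and $\nu(h)^2=2\gamma F_0$. If $f(\hat x(T))\le F_0/2$, then $h^T\hat x(T)\le\sqrt2F_0$ by the Cauchy–Schwarz inequality. Therefore

$$
\nu^*(\hat x(T)-x(0))\ge(\sqrt2-1)\sqrt{F_0/\gamma},
$$

and (17) gives the bound on $T$. $\square$

### 5.2 The cost of locality

For sign-restricted weights and fixed $\delta$, Theorem 3 spends $O(\log\Delta)$ rounds per step of the planner. We now show that this ratio is nearly the best possible.

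In an *anonymous method*, all nodes run the same deterministic program, which may depend on $\Delta$. Each node starts with only its own data. In each round it broadcasts a message of any length and receives the multiset of its neighbors' messages. Both of our methods can be run this way, since a node can resend its history. We do not restrict how the resource is moved.

**Theorem 4** *Let $\tau\ge1$ be an integer and $\Delta\ge(101(\tau+1))^{\tau+1}$. No anonymous method can, after $\tau$ rounds and on every connected graph with degrees at most $\Delta$, return a feasible $x$ such that*

$$
f(x)\le f\big(x(0)-W\nabla f(x(0))\big)+F_0/2 \tag{18}
$$

*for all admissible sign-restricted $W$. This holds even for $f_i(x_i)=x_i^2/2$, $L=U=I$ and $x_i(0)=\pm1$. Thus (18) requires $\Omega(\log\Delta/\log\log\Delta)$ rounds.*

**Proof.** The cluster tree and its indistinguishability property come from [KMW16, CL21]. We prove the version needed here, and then use conservation of the resource.

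*A tree of types.* Begin with types $0$ and $1$, both of rank $0$. Join them by a link labeled $0$ at type $0$ and $1$ at type $1$, and call these their *entry labels*. Every type of rank $\rho<\tau$ gets a child for each $j\in\{0,\ldots,\tau\}$ other than its entry label. The new link is labeled $j$ at the parent and $j+1$ at the child. The child has entry label $j+1$ and rank $\max\{\rho+1,j\}$. An entry label exceeds the rank by at most one, so every type of rank below $\tau$ has exactly one link with each label $0,\ldots,\tau$.

*The graph $G'$.* Let $\beta=101(\tau+1)$. Replace a type at distance $d$ from type $0$ by $\beta^{2\tau+2-d}$ nodes. Replace each link by disjoint complete bipartite graphs, so that a node has $\beta^j$ neighbors across a link that its type labels $j$. The graph $G'$ is bipartite, with degrees at most $\beta^{\tau+1}$. If there are $n_0$ nodes of type $0$, the other nodes number at most

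$$
n_0\sum_{d\ge1}\big((\tau+1)/\beta\big)^d=n_0/100.
$$

Each component has the same neighbor counts, hence the same proportions of types. So here and below we may pass to a component.

*Views.* Let $\chi_{-1}$ and $\chi_0$ be constant, and let $\chi_m$ at a node be the multiset of the values of $\chi_{m-1}$ at its neighbors. This depends only on the type, and it determines $\chi_{m-1}$. We claim the following for $m\ge0$.

(i) Two types other than $0$ and $1$, with equal ranks and equal entry labels, have equal $\chi_m$ if their parents have equal $\chi_{m-1}$.

(ii) Any two types of rank at most $\tau-m$ have equal $\chi_m$.

Both are trivial for $m=0$. We use induction and compare the neighbors label by label.

In (i), the parents agree by hypothesis. The two types have equal $\chi_{m-2}$ by (i) for $m-2$. Their corresponding children then have equal $\chi_{m-1}$ by (i) for $m-1$.

In (ii), the neighbors across a label $j\le\tau-m+1$ have rank at most $\tau-m+1$, so (ii) for $m-1$ applies. Across a larger label $j$, both neighbors are children with rank $j$ and entry label $j+1$. Their parents have equal $\chi_{m-2}$ by induction, so (i) applies.

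In particular, types $0$ and $1$ have equal $\chi_\tau$.

*Conservation.* Suppose a method guarantees (18). Give the two sides of a bipartite graph the initial values $+1$ and $-1$. By induction on the rounds, a node's output depends only on its sign and its $\chi_\tau$.

In $G'$, let type $0$ start at $+1$, and let $\theta$ be its output. Taking $W=0$ in (18) gives $\sum_ix_i^2\le1.5\cdot1.01\,n_0$. Feasibility gives $\sum_ix_i\ge0.99\,n_0$. Applying the Cauchy–Schwarz inequality to the other nodes, we find

$$
\theta\ge0.99-\sqrt{0.01\cdot1.5\cdot1.01}>0.86.
$$

Likewise, if type $0$ starts at $-1$, its output is below $-0.86$.

Now delete type $1$ and its descendants, take two copies of what remains, and join corresponding nodes of type $0$ by a matching. Give the copies opposite signs. Each node of type $0$ has exchanged its single neighbor of type $1$ for a neighbor of type $0$. By induction on $m$, all views $\chi_m$ with $m\le\tau$ are unchanged. With $n_0$ nodes of type $0$ in each copy, the method therefore has $f(x)>0.73\,n_0$.

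On the other hand, the matrix with $-W_{ij}=1/2$ on the matching and zero on all other edges is admissible, and one step with it sets every node of type $0$ to zero. The right side of (18) is then at most $0.01\,n_0+0.505\,n_0$, a contradiction. $\square$

## 6 Extensions

### 6.1 Changing networks

The doubling rule carries no memory between steps. Suppose step $t$ is carried out on a connected graph $G_t$ with degrees at most $\Delta$, fixed for the duration of that step. Theorem 1 gives

$$
f(x(T))-f^\star\le F_0\prod_{t=0}^{T-1}\big(1-\sigma^+(G_t)/72\big).
$$

Up to the constant 72, this is the guarantee obtained by solving the sign-restricted SDP again at every step.

### 6.2 Several resources

Let each $x_i$ be a vector, with $l_iI\preceq\nabla^2f_i\preceq u_iI$. Replace absolute values by Euclidean norms, including in the definition of a cover, and use the flow $b_{ij}(\|y\|/m)^{k-1}y$. Tolls remain scalars. The Hessian of $\|y\|^{k+1}/(k+1)$ is at most $k\|y\|^{k-1}I$, so the proofs in §3 and §4 give the same bounds in terms of $\nu$ and $\gamma$.

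For an admissible sign-restricted $W$ with symmetric part $S$, summing over coordinates gives

$$
\sigma(W)\min_p\sum_i\frac{\|h_i-p\|^2}{l_i}\le2\sum_{\{i,j\}}(-S_{ij})\|h_i-h_j\|^2\le8\nu(h)^2 .
$$

Hence $\gamma\ge\sigma^+/8$ in every dimension. We make no claim here about signed or matrix-valued weights.

## 7 Conclusions

On undirected networks, the speed of optimally scaled center-free methods can be obtained, up to logarithmic factors, without a global design step. The constant $\gamma$ governs both sides of the comparison. Our accelerated method halves the error in $O(\gamma^{-1/2}\log\Delta)$ rounds, while every sign-restricted reference trajectory needs $\Omega(\gamma^{-1/2})$ steps on some instance of the same network.

These results have limits. The constants have not been optimized, and those in §4 are large. Theorem 3 concerns reference trajectories, and algorithms that aggregate along a spanning tree can be faster. Theorem 4 shows that a nearly logarithmic overhead is necessary for $T=1$. Whether it must multiply $T$ for long schedules, or can be made additive, remains open.
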